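# A Short Proof of Support Recovery by Marginal Regression under Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal regression selects the variables whose sample covariances with the response are largest in absolute value. For a linear model with Gaussian design and Gaussian noise, Kolar and Liu showed that it finds the $s$ relevant variables with probability at least $1-3\delta-2e^{-s/2}$, provided that the population covariances are separated by an explicit margin. We give a short proof that regresses the design on the response, which reduces the problem to a single Gaussian vector. The proof i) uses only scalar normal and chi-squared Chernoff bounds, ii) keeps the original margin and improves the probability to $1-\delta-2e^{-5s}$, and iii) avoids an upper bound on the dimension that is implicit in the original argument.

## 1 Introduction

Consider the regression model

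$$\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol\epsilon, \tag{1}$$

where $\mathbf X\in\mathbb R^{n\times p}$ has independent $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ rows, and $\boldsymbol\epsilon\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_n)$ is independent of $\mathbf X$. The goal is to find the support $S$ of $\boldsymbol\beta$, whose size is denoted by $s$. Marginal regression computes $\widehat{\mathbf c}=n^{-1}\mathbf X'\mathbf y$ and returns the set $\widehat S(k)$ of the $k$ indices with the largest $|\widehat c_j|$, with ties broken by index.

The procedure has been analyzed in several settings. Fan and Lv [2] studied it as a screening method. Genovese, Jin and Wasserman [4] gave conditions for exact recovery with a fixed design, and Fletcher, Rangan and Goyal [3] gave asymptotic conditions for a design with independent Gaussian entries. For a correlated Gaussian design, Kolar and Liu [6, Theorem 1] obtained a finite-sample condition with explicit constants. Later work [5, 9] studied recovery uniformly over classes of coefficient vectors.

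This paper gives a simpler proof of Theorem 1 of [6]. The ranking of the $|\widehat c_j|$ does not change when $\widehat{\mathbf c}$ is multiplied by a positive number, even a random one. After a suitable rescaling, $\widehat{\mathbf c}$ is *exactly* its population value plus a Gaussian vector divided by a $\chi_n$ variable. No sample covariance matrix and no sum of products of normal variables then has to be controlled.

The distributional identity is classical. It is a special case of the law of a partitioned Wishart matrix [1, Chapter 8; 7, Theorem 3.2.10], and we prove it below. Conditioning on the response appears in [3] for the irrelevant columns of an independent design. The regression of an irrelevant variable on the relevant ones, which defines the quantities in the margin, comes from [6, 8]. Our contribution is to apply the identity to all columns at once and to show that it yields the margin of [6] term by term.

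Section 2 states the result, compares the proofs, and derives the version for unknown $s$ [6, Theorem 2]. All proofs are in Section 3. The multitask results of [6] are not treated here.

## 2 Marginal regression with random design

Throughout, $1\le s<p$, $\sigma>0$, $\delta\in(0,1)$, and $\boldsymbol\Sigma_{SS}$ is invertible. Let $(Y,X_1,\dots,X_p)$ denote one observation from (1), and write

$$\mathbf c=\mathbb E\,\widehat{\mathbf c}=\boldsymbol\Sigma\boldsymbol\beta,\qquad \kappa^2=\operatorname{Var}(Y)=\boldsymbol\beta_S'\boldsymbol\Sigma_{SS}\boldsymbol\beta_S+\sigma^2,\qquad \Lambda=\Lambda_{\max}(\boldsymbol\Sigma_{SS}).$$

For every $j\in\{1,\dots,p\}$, the regression of $X_j$ on $X_S$ has coefficient vector, explained variance and residual variance

$$\mathbf a_j=\boldsymbol\Sigma_{SS}^{-1}\boldsymbol\Sigma_{Sj},\qquad u_j^2=\operatorname{Var}(\mathbf a_j'X_S),\qquad v_j^2=\operatorname{Var}(X_j-\mathbf a_j'X_S).$$

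For $j\in S$ these satisfy $\|\mathbf a_j\|_2=1$, $u_j^2=\sigma_{jj}$ and $v_j=0$, where $\sigma_{jj}=\operatorname{Var}(X_j)$.

### 2.1 Exact recovery

**Theorem 1.** *In model (1), suppose that*

$$\max_{j\in S^C}|c_j|+\gamma_n<\min_{j\in S}|c_j|, \tag{2}$$

*where*

$$\begin{aligned}\gamma_n={}&8\Lambda\sqrt{\frac sn}\,\|\boldsymbol\beta_S\|_2\max_{j\in S^C}\bigl(1+\|\mathbf a_j\|_2\bigr)\\
&+4\Bigl(\sigma\max_{j\in S^C}u_j+\kappa\max_{j\in S^C}v_j\Bigr)\sqrt{\frac{\log\frac{4(p-s)}{\delta}}{3n}}
+4\sigma\max_{j\in S}\sqrt{\sigma_{jj}}\,\sqrt{\frac{\log\frac{4s}{\delta}}{3n}}.\end{aligned} \tag{3}$$

*Then*

$$\mathbb P[\widehat S(s)=S]\ \ge\ 1-\delta-2e^{-5s}\ \ge\ 1-3\delta-2e^{-s/2}.$$

In the notation of [6], we have $c_j=\boldsymbol\Sigma_{jS}\boldsymbol\beta_S$, $\kappa^2=\sigma_{00}$ and $\sigma^2=1/\omega_{00}$. For $j\in S^C$, we have $u_j^2=\boldsymbol\Sigma_{jS}\boldsymbol\Sigma_{SS}^{-1}\boldsymbol\Sigma_{Sj}$ and $v_j^2=[\boldsymbol\Sigma_{S^C|S}]_{jj}$. Thus (3) is exactly the margin in equation (36) of [6], and the weaker of the two probability bounds is the one stated there.

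### 2.2 Comparison with earlier proofs

The proof in [6] splits $\widehat c_j-c_j$ into three random terms for $j\in S^C$ and, separately, into two for $j\in S$. It bounds them with two tools. One is the Davidson–Szarek inequality for the spectrum of a Gaussian matrix, extended to correlated designs. The other is a tail bound for sums of products of normal variables, obtained by polarization from a chi-squared inequality. The proof below needs neither tool and treats all indices in one calculation.

The product bound in [6] is stated for deviations below $1/2$. As written, that argument therefore requires

$$\log\bigl(4\max\{s,p-s\}/\delta\bigr)<3n/64,$$

which does not follow from (2). For an example, take $s\ge2$, $\sigma<1$, $\boldsymbol\Sigma_{SS}=\mathbf I_s$ and $\boldsymbol\beta_S=(1,\dots,1)'$. For $j\in S^C$, let $X_j=\sqrt{1-\sigma^2}\,\mathbf b_j'X_S+\sigma\eta_j$, where the $\mathbf b_j$ are unit vectors orthogonal to $\boldsymbol\beta_S$ and the $\eta_j$ are standard normal variables independent of everything else. Then $c_j=1$ on $S$ and $c_j=0$ on $S^C$, while $\gamma_n\to16s/\sqrt n$ as $\sigma\to0$. If $n>256s^2$, condition (2) holds for any given $p$ once $\sigma$ is small enough. Our proof covers these cases too.

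Another short route is to bound $\|\widehat{\mathbf c}-\mathbf c\|_\infty$ as in [5, Lemma 3]. For standardized variables and small $(\log p)/n$, this gives a margin of order $\kappa\sqrt{(\log p)/n}$. It does not imply Theorem 1: in the example, that margin grows without bound in $p$, however small $\sigma$ is.

### 2.3 Estimating the number of relevant variables

When $s$ is unknown, the rule of [4] can be combined with sample splitting, as in [6]. Let $j_1,\dots,j_p$ be the ranking given by $|\widehat c_j|$, and let $(\mathbf X^*,\mathbf y^*)$ be a second, independent sample of size $n$ from (1). Let $\mathbf H(k)$ be the projection onto the span of columns $j_1,\dots,j_k$ of $\mathbf X^*$, with $\mathbf H(0)=\mathbf 0$. Put $\tau=2\sigma^2\log(4n/\delta)$ and

$$\widehat s_n=\max\bigl\{k:\ \|(\mathbf H(k)-\mathbf H(k-1))\mathbf y^*\|_2^2\ge\tau\bigr\},$$

with $\widehat s_n=1$ if the set is empty. For $j\in S$, let $\widetilde\sigma_j^2=\operatorname{Var}(X_j\mid X_{S\setminus\{j\}})$.

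**Theorem 2.** *Suppose that (2) holds and that*

$$\min_{j\in S}\beta_j^2\widetilde\sigma_j^2\ \ge\ \frac{11\,\tau}{n-s+1}. \tag{4}$$

*Then* $\mathbb P[\widehat S(\widehat s_n)=S]\ge1-\tfrac32\delta-3e^{-5s}$.

This implies Theorem 2 of [6], as we check at the end of Section 3.4.

## 3 Appendix

We first prove two standard facts and then the theorems.

### 3.1 Tail bounds for normal and chi-squared variables

**Lemma 3.** *Let $W$ be centered normal with standard deviation at most $b$. For all $L>0$ and all integers $d\ge1$,*

$$\mathbb P\bigl[|W|>b\sqrt{2L}\bigr]\le2e^{-L},\qquad \mathbb P[\chi_d^2>24d]\le e^{-5d},\qquad \mathbb P[\chi_d^2<3d/8]\le e^{-d/7}.$$

*Proof.* The first inequality is the usual normal tail bound. Since $\mathbb Ee^{\chi_d^2/4}=2^{d/2}$ and $\mathbb Ee^{-\chi_d^2/2}=2^{-d/2}$, Markov's inequality bounds the other two probabilities by $2^{d/2}e^{-6d}\le e^{-5d}$ and $2^{-d/2}e^{3d/16}\le e^{-d/7}$. □

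### 3.2 Sample covariance vector

**Lemma 4** ([1, 7]). *There are $R>0$ with $R^2\sim\chi_n^2$ and $\mathbf z\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma-\mathbf c\mathbf c'/\kappa^2)$ such that, almost surely,*

$$\frac{\kappa^2}{\|\mathbf y\|_2^2}\,\mathbf X'\mathbf y=\mathbf c+\frac{\kappa}{R}\,\mathbf z. \tag{5}$$

*Proof.* Let $\mathbf Z=\mathbf X-\mathbf y\mathbf c'/\kappa^2$. Its rows are independent $\mathcal N(\mathbf 0,\boldsymbol\Sigma-\mathbf c\mathbf c'/\kappa^2)$ vectors. It is jointly Gaussian with $\mathbf y$ and uncorrelated with it, so the two are independent. Given $\mathbf y$, the vector $\mathbf z=\mathbf Z'\mathbf y/\|\mathbf y\|_2$ combines these rows with a coefficient vector of unit length, and hence has the law of one row. Set $R=\|\mathbf y\|_2/\kappa$ and substitute $\mathbf X=\mathbf y\mathbf c'/\kappa^2+\mathbf Z$ into the left side of (5). □

### 3.3 Proof of Theorem 1

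Let $L_j=\log(4s/\delta)$ for $j\in S$, and $L_j=\log(4(p-s)/\delta)$ for $j\in S^C$. Then $\sum_{j=1}^p2e^{-L_j}=\delta$.

*Proof.* By Lemma 4, $\widehat{\mathbf c}$ is a positive multiple of $\mathbf c+\kappa\mathbf z/R$. In view of (2), we have $\widehat S(s)=S$ whenever

$$\max_{j\in S}\frac{\kappa|z_j|}{R}+\max_{j\in S^C}\frac{\kappa|z_j|}{R}\le\gamma_n. \tag{6}$$

For every $j$, write

$$\kappa z_j=(\kappa-\sigma)\,\mathbf a_j'\mathbf z_S+w_j,\qquad w_j=\sigma\,\mathbf a_j'\mathbf z_S+\kappa\,(z_j-\mathbf a_j'\mathbf z_S).$$

Since $\operatorname{Cov}(\mathbf z)\preceq\boldsymbol\Sigma$, the centered normal variable $w_j$ has standard deviation at most $\sigma u_j+\kappa v_j$, and $\|\mathbf z_S\|_2^2$ is stochastically dominated by $\Lambda\chi_s^2$. By Lemma 3 and a union bound, with probability at least $1-\delta-e^{-5s}-e^{-n/7}$,

$$|w_j|\le(\sigma u_j+\kappa v_j)\sqrt{2L_j}\ \text{ for all } j,\qquad \|\mathbf z_S\|_2^2\le24\Lambda s,\qquad R^2\ge\frac{3n}8.$$

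Also $0\le\kappa-\sigma\le\sqrt{\kappa^2-\sigma^2}\le\sqrt\Lambda\,\|\boldsymbol\beta_S\|_2$. On the event above, the Cauchy–Schwarz inequality therefore gives, for every $j$,

$$\frac{\kappa|z_j|}{R}\le 8\Lambda\sqrt{\frac sn}\,\|\boldsymbol\beta_S\|_2\|\mathbf a_j\|_2+4(\sigma u_j+\kappa v_j)\sqrt{\frac{L_j}{3n}}.$$

Recall that $\|\mathbf a_j\|_2=1$, $u_j=\sqrt{\sigma_{jj}}$ and $v_j=0$ on $S$. Adding the maxima over $S$ and $S^C$ gives (6).

Finally, (2) implies

$$8\Lambda\sqrt{s/n}\,\|\boldsymbol\beta_S\|_2\le\gamma_n<\|\mathbf c_S\|_2\le\Lambda\|\boldsymbol\beta_S\|_2.$$

Hence $n>64s$, and so $e^{-n/7}\le e^{-5s}$. □

### 3.4 Proof of Theorem 2

The argument follows the projection approach of [4, 6]. Let $m=n-s+1$. Since (2) implies $n>64s$, we have $m>63s$.

*Proof.* Condition on a first sample for which $\widehat S(s)=S$. Let $\mathbf e_k=(\mathbf I_n-\mathbf H(k-1))\mathbf X^*_{j_k}$ and $\mathbf q_k=\mathbf e_k/\|\mathbf e_k\|_2$, with $\mathbf q_k=\mathbf 0$ if $\mathbf e_k=\mathbf 0$. Then $\mathbf H(k)-\mathbf H(k-1)=\mathbf q_k\mathbf q_k'$, so the $k$th statistic in the definition of $\widehat s_n$ is $(\mathbf q_k'\mathbf y^*)^2$. Each $\mathbf q_k$ is orthogonal to the preceding columns. Writing $\boldsymbol\epsilon^*$ for the noise in the second sample, we obtain

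$$\mathbf q_s'\mathbf y^*=\beta_{j_s}\|\mathbf e_s\|_2+\mathbf q_s'\boldsymbol\epsilon^*,\qquad \mathbf q_k'\mathbf y^*=\mathbf q_k'\boldsymbol\epsilon^*\quad(k>s). \tag{7}$$

The $\mathbf q_k$ are independent of $\boldsymbol\epsilon^*$, and at most $n$ of them are nonzero. Thus $\max_k|\mathbf q_k'\boldsymbol\epsilon^*|<\sqrt\tau$, except with probability at most $2ne^{-\tau/(2\sigma^2)}=\delta/2$.

The column $\mathbf X^*_{j_s}$ is a linear combination of the other $s-1$ relevant columns plus an independent $\mathcal N(\mathbf 0,\widetilde\sigma_{j_s}^2\mathbf I_n)$ vector. Those columns are almost surely linearly independent, so $\|\mathbf e_s\|_2^2\sim\widetilde\sigma_{j_s}^2\chi_m^2$. By Lemma 3 and (4), $\beta_{j_s}^2\|\mathbf e_s\|_2^2\ge33\tau/8>4\tau$, except with probability at most $e^{-m/7}\le e^{-5s}$.

When both bounds hold, (7) shows that the statistic exceeds $\tau$ at $k=s$ and is below $\tau$ for all $k>s$. Therefore $\widehat s_n=s$. Adding the failure probability from Theorem 1 completes the proof. □

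It remains to compare with Theorem 2 of [6]. In addition to (2), that theorem assumes that a certain $\iota>0$ is below $1/2$ and that, for every $j\in S$,

$$\frac{\tau}{\beta_j^2\widetilde\sigma_j^2}+\frac{2\sigma\sqrt{2(1+\iota)\log(8n/\delta)}}{\beta_j\widetilde\sigma_j}<1-\iota.$$

Its conclusion is the lower bound $1-4\delta-2e^{-s/2}$. This is negative for $s=1$, so let $s\ge2$, which gives $m>121$. The second numerator above is at most $3\sqrt\tau$. Whatever the sign of $\beta_j$, the number $x=\sqrt\tau/(|\beta_j|\widetilde\sigma_j)$ thus satisfies $x^2-3x<1$, and hence $x^2<11$. It follows that $\beta_j^2\widetilde\sigma_j^2>\tau/11>11\tau/m$, which is (4). Since $\tfrac32\delta+3e^{-5s}\le4\delta+2e^{-s/2}$, the conclusion in [6] follows.
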